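# A Short Proof of Convergence to Equilibrium in Generalized Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yongacoglu, Hickey, Arslan, Pavel and Yüksel showed that decentralized Q-learning with satisficing policy revision converges to equilibrium in generalized weakly acyclic games. This paper gives a short proof of all three parts of their theorem, including the convergence of Q-learning on which it rests. We start an error-free copy of the revision process at a late phase and give it the same random draws as the learners. The two processes agree until a learner makes a mistake, so one union bound yields all three parts and a converse. No recursion across phases, estimate of path probabilities, or stochastic approximation theorem is needed.

## 1. Introduction

This paper simplifies the convergence theory of the *generalized weakly acyclic games* (GenWAGs) of Yongacoglu et al. (2024). In these games, an equilibrium can be reached from any profile by repeatedly changing the strategies of players who are not best responding. That work characterizes GenWAGs by the convergence of a Markov chain (its Theorem 11) and gives sufficient conditions (its Theorems 15 and 19). It culminates in a convergence theorem for decentralized Q-learning (its Theorem 25, in Section 7.2). We take this last result as the main theorem, and prove the other three along the way.

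The existing proof follows Arslan and Yüksel (2017), whose exploration phases build on Foster and Young (2006). It starts from the Q-learning theorem of Tsitsiklis (1994), made uniform over initial Q-factors. It then groups the phases into blocks and bounds the probability of reaching equilibrium in a block below by some $p_{\min}$. A recursion with two regimes handles the block endpoints, and a further estimate handles the phases between them. Almost sure convergence takes a separate Borel–Cantelli argument, with block error probabilities satisfying $\sum_m(1-p_{\min})^{-m}\epsilon_m<\infty$.

We replace this analysis across phases by a coupling. Coupling is a standard method (Lindvall, 1992), and comparison with an ideal revision process is familiar in this literature (Arslan and Yüksel, 2017; Yongacoglu et al., 2022). The closest argument known to us is that of Altabaa et al. (2023). They compare the learners with an ideal absorbing chain over the first $K$ phases, with $K$ finite and phase lengths depending on $K$. The observation here is that the comparison can be restarted at any phase, at no cost from earlier mistakes. This is what gives the infinite-horizon conclusions.

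Within a phase, we prove convergence of Q-learning directly. The result goes back to Watkins and Dayan (1992). Regehr and Ayoub (2021) give an elementary account, and Belomestny et al. (2026) derive it from martingale convergence. Our argument combines two known devices: evaluating the noise at the fixed point (Szepesvári and Littman, 1999; Wainwright, 2019), and absorbing a convergent noise series into the iterate, as is classical in stochastic approximation (see Kushner and Clark, 1978). The noise then does not depend on the initial Q-factors, so uniformity needs no separate argument.

**Contributions.**

- (i) Theorem 6 derives the three parts of the main theorem from the single inequality (4). It covers the original range of parameters, with general step sizes and arbitrary resets.
- (ii) Lemma 5 proves the required uniform convergence of Q-learning in a few lines.
- (iii) Inequality (4) also shows that summable error probabilities suffice for almost sure convergence, and that generalized weak acyclicity is necessary.

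Besides the dynamic programming facts stated in Section 5, we use two textbook results (Durrett, 2019). A finite irreducible Markov chain almost surely visits every state infinitely often, and a martingale bounded in $L^2$ converges almost surely.

## 2. Normal-Form Games and Satisficing Graphs

Consider a game with players $[n]=\{1,\dots,n\}$, a finite set of action profiles $\mathbf A=\mathbb A^1\times\dots\times\mathbb A^n$, and rewards $r^i:\mathbf A\to\mathbb R$.

**Notation.** For $\mathcal N\subseteq[n]$, we split a profile as $\mathbf a=(\mathbf a^{\mathcal N},\mathbf a^{-\mathcal N})$, or as $(a^i,\mathbf a^{-i})$ when $\mathcal N=\{i\}$. All norms are maximum norms.

Player $i$ is *satisfied* at $\mathbf a$ if $a^i$ maximizes $r^i(\cdot,\mathbf a^{-i})$. A profile at which everyone is satisfied is a (pure Nash) *equilibrium*.

**Definition 1.** The *satisficing graph* has an edge $\mathbf a\to\mathbf b$ when $b^i=a^i$ for every player $i$ satisfied at $\mathbf a$. The game is a *GenWAG* if some equilibrium is reachable in this graph from every profile.

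The only edge out of an equilibrium is its loop.

## 3. Absorption of Satisficing Markov Chains

**Definition 2.** A *satisficing Markov chain* is a time-homogeneous Markov chain on $\mathbf A$ whose transitions of positive probability are exactly the edges of the satisficing graph.

This includes the chain in Theorem 11 of Yongacoglu et al. (2024), in which unsatisfied players redraw their actions independently and uniformly. We prove that theorem by the classical maximum principle (see Doyle and Snell, 1984).

**Theorem 3.** *A satisficing Markov chain converges almost surely to an equilibrium from every initial profile if and only if the game is a GenWAG.*

**Proof.** Let $h(\mathbf a)$ be the probability that the chain started at $\mathbf a$ never visits an equilibrium. This is an average, with positive weights, of $h$ over the successors of $\mathbf a$. Hence every successor of a maximizer of $h$ is a maximizer. In a GenWAG, some maximizer is therefore an equilibrium, so $h\equiv0$. The chain stays at the first equilibrium it visits. Conversely, the chain moves along edges, so it can reach an equilibrium only if a path leads there. $\diamond$

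## 4. Two Sufficient Conditions

The following proposition contains Theorems 15 and 19 of Yongacoglu et al. (2024). It is not used later. The proof of (b) is their construction, expressed as a minimal choice.

**Proposition 4.** *Either condition below implies that the game is a GenWAG.*

- *(a) There are two players and an equilibrium $\mathbf a_\star$ such that $a^1_\star$ is the only best response to $a^2_\star$.*
- *(b) For each $\mathbf a$ there is an equilibrium $\bar{\mathbf a}$ with this property: whenever all players of a set $\mathcal N$ are satisfied both at $\mathbf a$ and at $(\mathbf a^{\mathcal N},\bar{\mathbf a}^{-\mathcal N})$, the latter profile is an equilibrium.*

**Proof.** (a) Suppose no equilibrium is reachable from $\mathbf a$. Player 2 is then satisfied at every reachable profile. Otherwise she could move to $a^2_\star$, after which player 1 either is at $a^1_\star$ or may move there. But then letting player 1 best respond at $\mathbf a$ reaches an equilibrium, a contradiction.

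(b) Let $S$ be the set of players satisfied at $\mathbf a$. Choose a minimal $\mathcal N\subseteq S$ such that $(\mathbf a^{\mathcal N},\bar{\mathbf a}^{-\mathcal N})$ is reachable from $\mathbf a$; the set $S$ itself qualifies. If some $i\in\mathcal N$ were unsatisfied there, it could move to $\bar a^i$, contradicting minimality. So this profile is an equilibrium. $\diamond$

## 5. Stochastic Games as GenWAGs

A finite discounted stochastic game has a finite state space $\mathbb X$ and $n$ decision makers (DMs). DM $i$ has a finite action set $\mathbb U^i$, a cost $c^i(x,\mathbf u)$ depending on the joint action $\mathbf u$, and a discount factor $\beta^i\in(0,1)$. The state moves according to a kernel $P[x'\mid x,\mathbf u]$. Let $\Pi^i$ be the set of deterministic stationary policies $\mathbb X\to\mathbb U^i$, and let $\mathbf\Pi=\prod_i\Pi^i$.

DM $i$ is *satisfied* at $\pi\in\mathbf\Pi$ if $\pi^i$ minimizes its expected discounted cost against $\pi^{-i}$ from every initial state. Let $\mathbf\Pi_{\rm eq}$ be the set where all DMs are satisfied. Definitions 1 and 2 and Theorem 3 depend only on who is satisfied where, so they apply verbatim to $\mathbf\Pi$.

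*Remark.* For stochastic games, Yongacoglu et al. (2024) use paths on which one unsatisfied DM moves at a time (their Definitions 23 and 24, with the explanation that follows them). Such paths lie in our graph, so their games are covered.

A *table* for DM $i$ is a function $Q:\mathbb X\times\mathbb U^i\to\mathbb R$. Write $V_Q(x)=\min_wQ(x,w)$, so that $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$. For stationary, possibly randomized, policies $\sigma$ of the other DMs, the operator

$$
(F_\sigma Q)(x,u^i)=\mathbb E_{\mathbf u^{-i}\sim\sigma(x)}\Big[c^i(x,\mathbf u)+\beta^i\sum_{x'}P[x'\mid x,\mathbf u]\,V_Q(x')\Big]
$$

is thus a $\beta^i$-contraction. Denote its fixed point by $Q^i_\sigma$. Define the *gap* of a policy in a table by

$$
g(\pi^i,Q)=\max_x\big[Q(x,\pi^i(x))-V_Q(x)\big].
$$

The gap is nonnegative and 2-Lipschitz in $Q$. Bellman's optimality criterion (Puterman, 1994, Chapter 6) says that DM $i$ is satisfied at $\pi$ exactly when $g(\pi^i,Q^i_{\pi^{-i}})=0$. Let $\bar\delta$ be the least positive value of $g(\pi^i,Q^i_{\pi^{-i}})$ over all $i$ and $\pi\in\mathbf\Pi$, or $\infty$ if there is none.

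## 6. Decentralized Q-Learning in GenWAGs

### 6.1 The Algorithm and Its Assumptions

Time is divided into exploration phases of deterministic lengths $T_0,T_1,\ldots\ge1$. DM $i$ fixes a compact set $\mathbb Q^i$ of tables, probabilities $\rho^i,e^i\in(0,1)$, a tolerance $\delta^i>0$, and step sizes $\alpha^i_v\in[0,1]$ with $\sum_v\alpha^i_v=\infty$ and $\sum_v(\alpha^i_v)^2<\infty$. All randomization uses fresh, independent draws.

**Algorithm 1** (Yongacoglu et al., 2024). DM $i$ starts with any $\pi^i_0\in\Pi^i$ and any table in $\mathbb Q^i$. In phase $k$ it proceeds as follows.

1. *Learn.* For $T_k$ steps, play $\bar\pi^i_k=(1-\rho^i)\pi^i_k+\rho^i\,\mathrm{Uniform}(\mathbb U^i)$. At time $t$, update only the visited entry:
$$
Q^i_{t+1}(x_t,u^i_t)=(1-\alpha^i_v)\,Q^i_t(x_t,u^i_t)+\alpha^i_v\big[c^i(x_t,\mathbf u_t)+\beta^iV_{Q^i_t}(x_{t+1})\big],\tag{1}
$$
where $v$ counts the visits to $(x_t,u^i_t)$ so far in this phase.
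2. *Test.* With the final table $Q$, check whether $g(\pi^i_k,Q)\le\delta^i$.
3. *Revise.* Draw an instruction $\omega^i_k$, which is "stay" with probability $1-e^i$ and otherwise names a uniformly random policy in $\Pi^i$. If the test failed, obtain $\pi^i_{k+1}$ by following the instruction. If it passed, set $\pi^i_{k+1}=\pi^i_k$.
4. *Reset.* Replace the table by any element of $\mathbb Q^i$, possibly depending on the past.

Drawing the instruction even when it goes unused does not change the law of the algorithm.

**Assumption A.** From every state, every state can be reached with positive probability under some finite sequence of joint actions.

**Assumption B.** For every $i$ and $\pi\in\mathbf\Pi$, we have $0<\delta^i<\bar\delta$ and

$$
\big\|Q^i_{\bar\pi^{-i}}-Q^i_{\pi^{-i}}\big\|<\tfrac12\min\{\delta^i,\bar\delta-\delta^i\},\tag{2}
$$

where $\bar\pi$ is obtained from $\pi$ as in step 1.

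Assumption A is Assumption 7.1 of Yongacoglu et al. (2024). They impose Assumption B at the start of their proof, with a value of $\bar\delta$ no larger than ours. Some such condition is necessary, since with very large tolerances nobody ever revises.

For any tolerances in $(0,\bar\delta)$, inequality (2) holds for all sufficiently small $\rho^1,\dots,\rho^n$. Indeed, with $Q=Q^i_{\pi^{-i}}$, contraction gives

$$
(1-\beta^i)\,\|Q^i_{\bar\pi^{-i}}-Q\|\le\|F_{\bar\pi^{-i}}Q-Q\|.
$$

The right side is continuous in $(\rho^1,\dots,\rho^n)$ and vanishes at the origin, and there are finitely many pairs $(i,\pi)$.

### 6.2 A Single Exploration Phase

Within a phase, the tables do not influence play. We may therefore run (1) from every initial table along the same trajectory. There are finitely many trajectories of each length, so the suprema below are measurable.

**Lemma 5.** *Let Assumption A hold, and consider one endless phase with baseline policy $\pi$ and any initial state. For each $i$, almost surely,*

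$$
D_t:=\sup_{Q^i_0\in\mathbb Q^i}\big\|Q^i_t-Q^i_{\bar\pi^{-i}}\big\|\longrightarrow0 .
$$

**Proof.** Drop the index $i$ from $Q_t,c,\beta,\alpha$, and write $\bar Q=Q^i_{\bar\pi^{-i}}$. The update (1) preserves any bound $\|Q_t\|\le B$ with $B\ge\|c\|/(1-\beta)$. Hence $\ell:=\limsup_tD_t$ is finite.

Fix an entry $z$. Let $\lambda_t$ be the step size applied to it at time $t$, with $\lambda_t=0$ if $(x_t,u^i_t)\ne z$. Every joint action has positive probability at every state, so the chain $(x_t,\mathbf u_t)$ is irreducible by Assumption A. Thus $\sum_t\lambda_t=\infty$ almost surely, while always $\sum_t\lambda_t^2\le\sum_v\alpha_v^2$. Put

$$
\xi_t=c(x_t,\mathbf u_t)+\beta V_{\bar Q}(x_{t+1})-\bar Q(x_t,u^i_t),
\qquad R_t=\sum_{s\ge t}\lambda_s\xi_s .
$$

The $\xi_t$ are uniformly bounded. The earlier states and actions, together with $(x_t,u^i_t)$, determine $\lambda_t$. Given these, $\xi_t$ has mean zero because $F_{\bar\pi^{-i}}\bar Q=\bar Q$. The partial sums of $\sum_s\lambda_s\xi_s$ therefore form an $L^2$-bounded martingale. So, almost surely, $R_t$ is well defined and tends to $0$. It does not depend on the initial table.

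Now fix a trajectory on which these almost sure statements hold for all entries, and set $Y_t=Q_t(z)-\bar Q(z)+R_t$. Since $R_{t+1}=R_t-\lambda_t\xi_t$, the noise cancels in (1):

$$
Y_{t+1}=(1-\lambda_t)Y_t+\lambda_t\Big(R_t+\beta\big[V_{Q_t}(x_{t+1})-V_{\bar Q}(x_{t+1})\big]\Big).\tag{3}
$$

Let $b>\beta\ell$. The expression in large parentheses has modulus at most $|R_t|+\beta D_t$, which is eventually below $b$. Hence $y_t=\sup_{Q_0\in\mathbb Q^i}|Y_t|$ eventually satisfies

$$
y_{t+1}-b\le(1-\lambda_t)(y_t-b).
$$

As $\sum_t\lambda_t=\infty$, we get $\limsup_ty_t\le b$. This holds for each of the finitely many entries, and $R_t\to0$, so $\ell\le b$. Therefore $\ell\le\beta\ell$, which forces $\ell=0$. $\diamond$

### 6.3 Convergence to Equilibrium

**Theorem 6.** *Let all DMs use Algorithm 1, and let Assumptions A and B hold. If the game is a GenWAG, then the following hold.*

- *(i) For every $\epsilon>0$ there are finite $\tilde T,\tilde k$ such that, whenever all $T_j\ge\tilde T$, we have $\mathbb P(\pi_k\in\mathbf\Pi_{\rm eq})\ge1-\epsilon$ for every $k\ge\tilde k$.*
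- *(ii) If $T_k\to\infty$, then $\mathbb P(\pi_k\in\mathbf\Pi_{\rm eq})\to1$.*
- *(iii) There are finite integers $\tilde T_0,\tilde T_1,\dots$ such that, whenever $T_j\ge\tilde T_j$ for all $j$, the sequence $\pi_k$ converges almost surely to an element of $\mathbf\Pi_{\rm eq}$.*

*If the game is not a GenWAG, there is an initial policy from which all three statements fail.*

The idea is to ask what would happen if the DMs stopped making mistakes from phase $k$ onward. Theorem 3 answers this whatever $\pi_k$ may be, so the first $k$ phases need no analysis.

**Proof.** Call a test a *mistake* if a satisfied DM fails it or an unsatisfied DM passes it. Consider the probability that a phase of length $T$ ends in a mistake for some DM $i$ and some initial table in $\mathbb Q^i$. Let $\eta(T)$ be its maximum over the finitely many baseline policies and initial states.

The gap $g(\pi^i,Q^i_{\pi^{-i}})$ is $0$ if DM $i$ is satisfied and at least $\bar\delta$ otherwise. By (2) and the Lipschitz bound, $g(\pi^i,Q^i_{\bar\pi^{-i}})$ is strictly below $\delta^i$ in the first case and strictly above it in the second. Lemma 5 therefore gives $\eta(T)\to0$. Conditioning on the history at the start of phase $j$ shows that this phase ends in a mistake with probability at most $\eta(T_j)$.

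Fix $k$ and put $\hat\pi_k=\pi_k$. For $j\ge k$, obtain $\hat\pi_{j+1}$ from $\hat\pi_j$ by letting exactly the DMs unsatisfied at $\hat\pi_j$ follow their instructions $\omega^i_j$. The vectors $\omega_k,\omega_{k+1},\dots$ are i.i.d. and independent of $\pi_k$, so $(\hat\pi_j)_{j\ge k}$ is a satisficing Markov chain. Its kernel depends on neither $k$ nor the phase lengths.

If $\pi_j=\hat\pi_j$ and the learners make no mistake in phase $j$, then $\pi_{j+1}=\hat\pi_{j+1}$. A union bound thus gives, for $1\le m\le\infty$,

$$
\mathbb P\big(\pi_j\ne\hat\pi_j\text{ for some }j\text{ with }k\le j\le k+m\big)\le\sum_{k\le j<k+m}\eta(T_j).\tag{4}
$$

Suppose the game is a GenWAG. Let $s_m$ be the largest probability, over starting policies, that the satisficing chain is outside $\mathbf\Pi_{\rm eq}$ after $m$ steps. Theorem 3 gives $s_m\to0$. By (4), for all $k\ge0$ and finite $m\ge1$,

$$
\mathbb P(\pi_{k+m}\notin\mathbf\Pi_{\rm eq})\le s_m+\sum_{k\le j<k+m}\eta(T_j).\tag{5}
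$$

*Part (i).* Choose $m\ge1$ with $s_m\le\epsilon/2$, and then $\tilde T$ with $\eta(T)\le\epsilon/(2m)$ for all $T\ge\tilde T$. By (5), we may take $\tilde k=m$.

*Part (ii).* In (5), let $k\to\infty$ and then $m\to\infty$.

*Part (iii).* Choose $\tilde T_j$ with $\eta(T)\le2^{-j-2}$ for all $T\ge\tilde T_j$. The chain $\hat\pi$ converges to an equilibrium almost surely. By (4) with $m=\infty$, the probability that $(\pi_j)$ fails to do so is at most $\sum_{j\ge k}\eta(T_j)$. This holds for every $k$, so that probability is $0$.

*Converse.* Start from a policy from which no equilibrium is reachable, and take $T_j\ge\tilde T_j$ as in Part (iii). By (4) with $k=0$ and $m=\infty$, the learners avoid $\mathbf\Pi_{\rm eq}$ forever with probability at least $1/2$. The $T_j$ can be enlarged to meet the length requirement of any of (i)–(iii), so each statement fails. $\diamond$

## 7. Conclusion

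Convergence of decentralized Q-learning in GenWAGs follows from two facts: error-free revision is absorbed at an equilibrium, and long phases rarely end in a mistake. A coupling restarted at a late phase joins them. The resulting thresholds are independent of the initial policy, the initial state and the resets, and almost sure convergence holds for every schedule with $\sum_j\eta(T_j)<\infty$.

## References

A. Altabaa, B. Yongacoglu, and S. Yüksel. Decentralized multi-agent reinforcement learning for continuous-space stochastic games. arXiv:2303.13539, 2023.

G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4):1545–1558, 2017.

D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

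R. Durrett. *Probability: Theory and Examples*. Fifth edition, Cambridge University Press, 2019.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8), 1999.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

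C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

B. Yongacoglu, G. Arslan, and S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. *IEEE Transactions on Automatic Control*, 67(10), 2022.

B. Yongacoglu, G. Hickey, G. Arslan, L. Pavel, and S. Yüksel. Satisficing paths to equilibrium, generalized weakly acyclic games, and learning. arXiv:2403.18086, first posted 2024. Numbering refers to the version with this title.
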